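\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{dfn}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}{2\to2}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A Short Proof of Uniform Recovery for Modulated Tight Frames in Corrupted Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of an $s$-sparse signal from linear measurements of which $k$ are arbitrarily corrupted. Zhang, Gan, Ling and Sun obtained a uniform guarantee for sensing matrices $A=UDB$, with $U$ a bounded unit-norm tight frame, $D$ a subgaussian diagonal matrix and $B$ an isometry, by proving a restricted isometry property for $[A,\ I]$. Their argument calls twice on the Krahmer--Mendelson--Rauhut theory of suprema of chaos processes. We prove their theorem in full from the Hanson--Wright inequality for a single matrix, Hoeffding's inequality and a union bound. The key is a self-normalized form of the Hanson--Wright inequality, which has no operator norm term and follows from one low-rank projection. It handles signal and corruption together, and no theorem on suprema of random processes is needed. An optional change in one lemma also removes a logarithmic factor from each condition on the number of measurements.
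\end{abstract}

\section{Introduction}
Compressed sensing reconstructs a sparse vector from far fewer linear measurements than its dimension \cite{CT,Donoho}. When some of the measurements are unreliable, the data take the form
\begin{align}\label{eq:model}
y=Ax^\star+z^\star+w.
\end{align}
Here $A\in\C^{m\times n}$ is known, the signal $x^\star$ is $s$-sparse, the corruption $z^\star$ is $k$-sparse with entries of any size, and $\|w\|_2\le\varepsilon$. The usual decoder is
\begin{align}\label{eq:decoder}
\min_{x,z}\ \|x\|_1+\lambda\|z\|_1\qquad\text{s.t.}\qquad\|y-Ax-z\|_2\le\varepsilon.
\end{align}
A guarantee is called uniform if one draw of $A$ works for all pairs $(x^\star,z^\star)$. Li \cite{Li} gave such a guarantee for Gaussian matrices, through a restricted isometry property (RIP) of $[A,\ I]$. For sampled orthonormal systems, nonuniform guarantees are in \cite{Li,NT} and a uniform one is in \cite{ABJN}. Zhang, Gan, Ling and Sun \cite[Theorem III.1]{ZGLS} proved the RIP of $[A,\ I]$ for randomly modulated tight frames, with $m$ linear in $s$ and $k$ up to logarithms. Their proof rests on the chaos bounds of Krahmer, Mendelson and Rauhut \cite{KMR}.

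This paper gives a direct proof of that theorem. The difficulty is that $\|Ax+z\|_2^2$ is quadratic in the random modulation $\xi$. At probability $e^{-t^2}$, a quadratic form $\xi^*M\xi$ can deviate by $t\|M\|_F+t^2\|M\|_{\op}$, and carrying the second term through a union bound leads to $m\gtrsim s^{3/2}$, as in \cite{RRT}. We show that this term can be replaced by the \emph{random} quantity $t\|M\xi\|_2$. For the matrices $M$ that arise here, $\|M\xi\|_2$ is controlled by the square root of one plus the RIP constant. The union bound then gives an inequality for that constant which can be solved at once.

\subsection{Potential Applications}
Let $F$ be the unitary Fourier matrix and let $R_\Omega$ keep a fixed set of $m$ coordinates. The theorem covers the partial random circulant matrix $\sqrt{n/m}\,R_\Omega F^*\diag(\xi)F$, and hence subsampled convolution in the presence of impulsive noise. Uses in radar, optical imaging and sensor networks are described in \cite{ZGLS}.

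\subsection{Notations and Organization of the Paper}
The operator norm, the Frobenius norm and the largest modulus of an entry of a matrix $W$ are $\|W\|_{\op}$, $\|W\|_F$ and $\mu(W)$. We put
\[
\cD_{r,q}=\{x\in\C^q:\ \|x\|_2\le1,\ \|x\|_0\le r\}.
\]
Logarithms are natural. The constant $C$ may vary from line to line and depends only on the subgaussian parameter $L$ below, and $a\lesssim b$ means $a\le Cb$. Our $N$ and $B$ are the $\tilde n$ and $\widetilde{\mathbf B}$ of \cite{ZGLS}.

Section \ref{sec:prelim} fixes the model and states the two inequalities that we quote. Section \ref{sec:main} proves the theorem, sharpens it, and relates the proof to earlier work. Section \ref{sec:concl} concludes. The two lemmas behind the theorem are proved in Appendices \ref{app:hw} and \ref{app:maurey}. Appendix \ref{app:descent} serves only the sharper bound.

\section{Preliminaries}\label{sec:prelim}
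\subsection{Structured sensing matrices}
Throughout, $1\le s\le n\le N$, $1\le k\le m\le N$, and
\[
A=U\diag(\xi)B,\qquad\Theta=[A,\ I].
\]
The matrix $U\in\C^{m\times N}$ is a unit-norm tight frame: its columns are unit vectors and $UU^*=(N/m)I$. The matrix $B\in\C^{N\times n}$ satisfies $B^*B=I$, so that $N\mu^2(B)\ge1$. The entries of $\xi\in\C^N$ are independent, with $\E\xi_j=0$, $\E|\xi_j|^2=1$ and $\Prob(|\xi_j|\ge t)\le2e^{-t^2/(2L^2)}$ for all $t>0$.

\subsection{Recovery Condition}
\begin{dfn}[\cite{Li}]
The $(s,k)$-RIP constant $\delta_{s,k}$ of $\Theta$ is the maximum of $\bigl|\|\Theta u\|_2^2-1\bigr|$ over unit vectors $u=(x,z)\in\C^n\times\C^m$ with $\|x\|_0\le s$ and $\|z\|_0\le k$.
\end{dfn}
If $\lambda=\sqrt{s/k}$ and $\delta_{2s,2k}<\sqrt{8/33}$, then \eqref{eq:decoder} recovers every pair in \eqref{eq:model} with Euclidean error at most $\varepsilon$ times a constant depending on $\delta_{2s,2k}$ \cite[Theorem 3.7]{ABJN}. Uniform recovery thus comes down to bounding the RIP constant.

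\subsection{Two concentration inequalities}
For a random variable $Y\in[-1,1]$ and real $\eta$, Hoeffding's lemma \cite{Hoeffding} says that $\log\E e^{\eta Y}\le\eta\E Y+\eta^2/2$. It gives Hoeffding's inequality: for $\tau>0$, the average of $\ell$ independent copies of $Y$ exceeds $\E Y+\tau$ with probability at most $e^{-\ell\tau^2/2}$.

\begin{theorem}[Hanson--Wright, {\cite[Theorem 1.1]{RV13}}]\label{thm:hw}
For fixed $M\in\C^{N\times N}$ and $t\ge1$, with probability at least $1-e^{-t^2}$,
\[
|\xi^*M\xi-\tr M|\lesssim t\|M\|_F+t^2\|M\|_{\op}.
\]
\end{theorem}
The reference treats centered real forms in independent real variables, with no condition on the variances. The complex case is a routine consequence.\footnote{Up to constants, the tail bound is equivalent to the bound $C(\sqrt p\|M\|_F+p\|M\|_{\op})$ on the $L_p$ norms for all $p\ge1$, and this passes to averages and to sums of boundedly many terms. The off-diagonal part of $\xi^*M\xi$ is four times the average, over all sets $S$ of indices, of $\sum_{j\in S,\,l\notin S}M_{jl}\bar\xi_j\xi_l$. Expanding $M_{jl}$, $\xi_j$ and $\xi_l$ in real and imaginary parts turns each such sum into eight real forms, each in independent variables. The diagonal part gives four real forms in the same way. None of these forms has a larger operator or Frobenius norm than $M$.}

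\section{Main Results}\label{sec:main}
\subsection{Randomly modulated unit-norm tight frames}
The following is \cite[Theorem III.1]{ZGLS}. We write $K$ for the constant implicit in the assumption $\mu(U)\sim1/\sqrt m$ made there.

\begin{theorem}\label{thm:main}
Assume $\mu(U)\le K/\sqrt m$. There is a constant $c=c(L,K)$ such that, whenever $\delta\in(0,1)$ and
\begin{align}
m&\ge c\,\delta^{-2}sN\mu^2(B)\log^2s\log^2N,\label{eq:ms}\\
m&\ge c\,\delta^{-2}k\log^2k\log^2N,\label{eq:mk}
\end{align}
we have $\delta_{s,k}\le\delta$ with probability at least $1-2N^{-\log^2s\log N}$.
\end{theorem}

The proof uses two lemmas. The first is the self-normalized inequality, proved in Appendix \ref{app:hw}.

\begin{lemma}\label{lem:self}
For fixed $M\in\C^{N\times N}$, $v\in\C^N$ and $t\ge1$, with probability at least $1-2e^{-t^2}$,
\[
|\xi^*(M\xi+v)-\tr M|\lesssim t\,\bigl(\|M\xi+v\|_2+\|M\|_F\bigr).
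\]
\end{lemma}

The second is Maurey's approximation by sampling, proved in Appendix \ref{app:maurey}. Let $\cG_{r,q}$ be the finite set of points of $\cD_{r,q}$ whose coordinates have real and imaginary parts in $(8r)^{-1}\mathbb Z$. Let $J_r$ be the least integer with $4^{J_r}>r$.

\begin{lemma}\label{lem:maurey}
Let $W\in\C^{N\times q}$, with $1\le r\le q\le N$ and $N\ge2$. There are maps $\pi_j:\cG_{r,q}\to\cG_{r,q}$, $j\ge0$, such that $\pi_0=0$, $\pi_j$ is the identity for $j\ge J_r$, and
\begin{align}
\log|\pi_j(\cG_{r,q})|&\lesssim4^j\log^2N,\label{eq:count}\\
\|W(x-\pi_jx)\|_\infty&\le2^{-j}\mu(W)\sqrt r\qquad(x\in\cG_{r,q}).\label{eq:approx}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $s=1$ the probability bound is vacuous, so let $N\ge s\ge2$. Write $\Delta=\delta_{s,k}$ and $Q(u)=\|\Theta u\|_2^2-\|u\|_2^2$. Then
\begin{align}\label{eq:polar}
Q(u)-Q(u')=\re\,(u-u')^*(\Theta^*\Theta-I)(u+u').
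\end{align}

\emph{Step 1. Bound one increment.} Put $V_x=U\diag(Bx)$, so that $Ax=V_x\xi$. The assumptions on $U$ and $B$ give
\begin{align}\label{eq:V}
\tr(V_x^*V_{x'})=x^*x',\qquad
\|V_x\|_{\op}\le\sqrt{N/m}\,\|Bx\|_\infty,\qquad
\|V_x^*z\|_2\le\|x\|_2\|U^*z\|_\infty.
\end{align}
Fix $u,u'\in\cD_{s,n}\times\cD_{k,m}$, write $u\pm u'=(x_\pm,z_\pm)$, and define
\[
d(u,u')=\sqrt{N/m}\,\|Bx_-\|_\infty+\|U^*z_-\|_\infty .
\]
Expanding \eqref{eq:polar} shows that
\[
Q(u)-Q(u')=\re\bigl[\xi^*(M\xi+v)-\tr M\bigr],\qquad
M=V_{x_-}^*V_{x_+},\quad v=V_{x_-}^*z_++V_{x_+}^*z_-.
\]
Observe that
\[
M\xi+v=V_{x_-}^*(\Theta u+\Theta u')+V_{x_+}^*z_-.
\]
By the definition of $\Delta$, both $\Theta u$ and $\Theta u'$ have norm at most $\sqrt{2(1+\Delta)}$. Also $\|V_{x_+}\|_F=\|x_+\|_2\le2$. So \eqref{eq:V} yields $\|M\xi+v\|_2+\|M\|_F\le5\sqrt{1+\Delta}\,d(u,u')$ for every value of $\xi$. By Lemma \ref{lem:self}, for each $\tau\ge1$,
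\begin{align}\label{eq:incr}
|Q(u)-Q(u')|\lesssim\tau\sqrt{1+\Delta}\;d(u,u')
\quad\text{with probability at least }1-2e^{-\tau^2}.
\end{align}

\emph{Step 2. Round to the grid.} Let $\cG=\cG_{s,n}\times\cG_{k,m}$. Take a unit vector $u$ attaining $\Delta$, and round the real and imaginary parts of its coordinates toward zero to get $u'\in\cG$. Then
\[
\|u-u'\|_2^2\le\frac{2s}{(8s)^2}+\frac{2k}{(8k)^2}\le\frac1{16},\qquad\|u+u'\|_2\le2.
\]
Both $u\pm u'$ vanish off the support of $u$, and the principal submatrix of $\Theta^*\Theta-I$ on this support has operator norm at most $\Delta$. Hence $|Q(u)-Q(u')|\le\Delta/2$ by \eqref{eq:polar}, and
\begin{align}\label{eq:grid}
\Delta\le2\max_{u\in\cG}|Q(u)|.
\end{align}

\emph{Step 3. Take a union bound.} Apply Lemma \ref{lem:maurey} to $W=\sqrt{N/m}\,B$ with $r=s$, and to $W=U^*$ with $r=k$. Let $\pi_j$ act on the two components of $u\in\cG$ by the resulting maps. For $t\ge0$ put $t_j=t+C_12^j\log N$. For every $j\ge1$, use \eqref{eq:incr} with $\tau=t_j$ on all pairs $(\pi_ju,\pi_{j-1}u)$, $u\in\cG$. If the constant $C_1$ is large enough, then $t_j\ge1$, and by \eqref{eq:count} the total failure probability is at most
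\[
\sum_{j\ge1}2\exp\bigl(C4^j\log^2N-t_j^2\bigr)\le e^{-t^2}.
\]
Suppose that no failure occurs. For $u\in\cG$, write $Q(u)$ as the finite sum $\sum_{j\ge1}[Q(\pi_ju)-Q(\pi_{j-1}u)]$. Then \eqref{eq:grid}, the triangle inequality for $d$ and $t_{j+1}\le2t_j$ give
\begin{align}\label{eq:selfbound}
\Delta\lesssim\Gamma\sqrt{1+\Delta},\qquad\text{where}\quad
\Gamma=\max_{u\in\cG}\sum_{j\ge0}t_j\,d(u,\pi_ju).
\end{align}
The two components of $u-\pi_ju$ vanish for $j\ge J_s$ and $j\ge J_k$, respectively. So \eqref{eq:approx} gives
\[
\Gamma\lesssim\mu(B)\sqrt{sN/m}\,(t+J_s\log N)+K\sqrt{k/m}\,(t+J_k\log N).
\]
Take $t=\log s\log N$, so that $e^{-t^2}=N^{-\log^2s\log N}$. By \eqref{eq:ms}, the first term is $\lesssim\delta/\sqrt c$. With $r=\max\{s,k\}$, the second is $\lesssim K\sqrt{r/m}\,\log r\log N\le K\delta/\sqrt c$. Here we used \eqref{eq:mk} if $r=k$, and \eqref{eq:ms} with $N\mu^2(B)\ge1$ if $r=s$. For large $c$, \eqref{eq:selfbound} therefore implies
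\[
\Delta\le\tfrac\delta2\sqrt{1+\Delta}\le\tfrac\delta2+\tfrac\Delta2,
\]
that is, $\Delta\le\delta$.
\end{proof}

\subsection{A sharper bound}
The proof above uses \eqref{eq:approx} only to estimate $\Gamma$. A better choice of the maps $\pi_j$ saves a logarithm in each of \eqref{eq:ms} and \eqref{eq:mk}.

\begin{theorem}\label{thm:sharp}
Assume $\mu(U)\le K/\sqrt m$ and $N\ge2$. There is a constant $c=c(L,K)$ such that, whenever $\delta\in(0,1)$, $t\ge0$ and
\begin{align*}
m&\ge c\,\delta^{-2}sN\mu^2(B)\bigl(\log(2s)\log^2N+t^2\bigr),\\
m&\ge c\,\delta^{-2}k\bigl(\log(2k)\log^2N+t^2\bigr),
\end{align*}
we have $\delta_{s,k}\le\delta$ with probability at least $1-e^{-t^2}$.
\end{theorem}

We need the following variant of Lemma \ref{lem:maurey}, whose proof is in Appendix \ref{app:descent}.

\begin{lemma}\label{lem:descent}
Lemma \ref{lem:maurey} remains true with \eqref{eq:approx} replaced by
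\[
\sum_{j\ge0}4^j\|W(x-\pi_jx)\|_\infty^2\lesssim r\mu^2(W)\qquad(x\in\cG_{r,q}).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The derivation of \eqref{eq:selfbound} is valid for all $s,k\ge1$ and for these maps. Since $\sum_{j<J_r}4^{-j}t_j^2\lesssim t^2+J_r\log^2N$, the Cauchy--Schwarz inequality gives
\[
\Gamma\lesssim\mu(B)\sqrt{sN/m}\,\bigl(t+\sqrt{J_s}\log N\bigr)+K\sqrt{k/m}\,\bigl(t+\sqrt{J_k}\log N\bigr)\lesssim(1+K)\delta/\sqrt c.
\]
For large $c$ we get $\Delta\le\delta$ as before.
\end{proof}

\subsection{Randomly sub-sampled orthonormal system}
The paper \cite{ZGLS} also states an RIP bound for a second model, $[\sqrt{n/m'}\,R_\Omega G,\ H]$. There $\Omega$ is a random set of size $m'$ and expected size $m$, the matrices $G$ and $H$ are unitary, and $\mu(H)\sim1/\sqrt{m'}$. We do not reprove that statement, because it fails without a further hypothesis. If $G$ and $H$ are the Fourier matrices of orders $n$ and $m'$, both blocks have first column $(1,\dots,1)^T/\sqrt{m'}$. So $\delta_{s,k}\ge1$ for every nonempty $\Omega$. Yet the hypotheses given there hold for $s=k=2$, $\delta=1/2$, $m=\lceil\sqrt n\rceil$ and large $n$. Theorem \ref{thm:main} is independent of that statement.

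\subsection{Comparison with related literature}
\subsubsection{Earlier proofs}
In \cite{ZGLS}, the constant $\delta_{s,k}$ is split into the RIP constant of $A$ and the supremum of $2|z^*Ax|$. The first is taken from \cite[Theorem III.2]{ZGSL}, an application of the chaos theorem of \cite{KMR}. The second is bounded by \cite[Theorem 3.5(a)]{KMR} and two entropy integrals, each of which combines two covering estimates. The proofs in \cite{KMR} in turn use decoupling, generic chaining in $L_p$, the majorizing measures theorem, and a Gaussian comparison with a second decoupling for the diagonal terms. Dirksen \cite[Theorem 6.5]{Dirksen} simplified the proof of the chaos theorem, but still works with moments of the supremum of a decoupled process.

Here Lemma \ref{lem:self} and the union bound in Step 3 take the place of that theory. The RIP of $A$ is proved along with the rest, and the cross term is just the vector $v$ in Step 1. The only result on quadratic forms that we quote, Theorem \ref{thm:hw}, concerns one fixed matrix and has short elementary proofs \cite{RV13,Ziemann}.

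\subsubsection{Ideas that we reuse}
Step 3 is classical dyadic chaining. Maurey's method and the absorption of a factor $\sqrt{1+\Delta}$ were used for the RIP by Rudelson and Vershynin \cite{RV08}. Our estimate of $\|M\xi\|_2$ is the counterpart of one in \cite[Lemma 3.2]{KMR}, where it is applied to an independent copy of $\xi$. Lemma \ref{lem:self} is what makes the copy unnecessary. Direct union bounds over successive approximations appear for subsampled Fourier matrices in \cite{Bourgain,HR}. Chen and Liu \cite{CL} treated $[A,\ I]$ as a whole when $A$ has independent subgaussian rows.

Separating the $t^2$ largest coefficients from the others is a familiar device for Rademacher sums \cite{MS}, and cutting at a singular value threshold is also used for Gaussian chaos, for example in \cite{BMM}. Hanson--Wright bounds involving $\E\|M\xi\|_2$ are known (see \cite{KZ} and its references), but they keep the operator norm term. We are not aware of an earlier statement of Lemma \ref{lem:self}.

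Lemma \ref{lem:descent} is a version of the entropic descent of Burstein, Iosevich and Krause \cite{BIK}, who use one relative entropy potential across all scales to improve the RIP bound for randomly sampled flat transforms.

\section{Conclusion}\label{sec:concl}
After division by $\sqrt{1+\delta_{s,k}}$, the isometry defect of $[UDB,\ I]$ has subgaussian increments. This follows from the Hanson--Wright inequality and one projection, and it reduces the theorem of Zhang, Gan, Ling and Sun to a union bound. With greedy approximations in place of sampled ones, the same proof lowers the factors $\log^2s$ and $\log^2k$ to $\log(2s)$ and $\log(2k)$.

\appendices
\section{Proof of Lemma \ref{lem:self}}\label{app:hw}
At most $t^2$ singular values of $M$ exceed $\|M\|_F/t$. Let $P$ be the orthogonal projection onto the span of $v$ and the corresponding left singular vectors, and put $M'=(I-P)M$. Then
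\[
\tr P=\|P\|_F^2\le2t^2,\qquad\|M'\|_{\op}\le\|M\|_F/t,\qquad\|M'\|_F\le\|M\|_F.
\]
Apply Theorem \ref{thm:hw} to $P$ and to $M'$. With probability at least $1-2e^{-t^2}$,
\[
\|P\xi\|_2^2=\xi^*P\xi\lesssim t^2\qquad\text{and}\qquad|\xi^*M'\xi-\tr M'|\lesssim t\|M\|_F.
\]
Since $(I-P)v=0$,
\[
\xi^*(M\xi+v)-\tr M=(P\xi)^*(M\xi+v)-\tr(PM)+(\xi^*M'\xi-\tr M').
\]
By the Cauchy--Schwarz inequality, the first term has modulus $\lesssim t\|M\xi+v\|_2$, and the second has modulus at most $\|P\|_F\|M\|_F\le\sqrt2\,t\|M\|_F$. The third was bounded above. \qed

\section{Proof of Lemma \ref{lem:maurey}}\label{app:maurey}
For $j=0$ use $\|Wx\|_\infty\le\mu(W)\|x\|_1\le\mu(W)\sqrt r$. For $j\ge J_r$ use
\[
\log|\cG_{r,q}|\le r\log\bigl(q(16r+1)^2\bigr)\lesssim4^j\log^2N.
\]
Now let $1\le j<J_r$. We may assume $W\ne0$ and rescale so that $\mu(W)\sqrt{2r}=1$. Let $\cE$ consist of $0$ and the vectors $\sqrt{2r}\,\omega e_l$, where $\omega^4=1$ and $e_l$ is a coordinate vector of $\C^q$. Thus $|\cE|\le5N$. The real and imaginary parts of the coordinates of $x\in\cG_{r,q}$ have absolute sum at most $\sqrt{2r}$, so $x$ is the mean of a probability distribution $p$ on $\cE$. Let $\cF$ consist of the $4N$ real-linear functions $h\mapsto\re(\omega(Wh)_l)$ with $\omega^4=1$. They are bounded by $1$ in modulus on $\cE$, and
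\begin{align}\label{eq:tests}
\|Wh\|_\infty\le\sqrt2\,\max_{f\in\cF}f(h).
\end{align}

Let $\bar x$ be the average of $\ell=\lceil32\cdot4^j\log(5N)\rceil$ independent samples from $p$. By Hoeffding's inequality, $\Prob(f(\bar x-x)>2^{-j-2})\le1/(5N)$ for each $f\in\cF$. Hence we can fix an outcome with $\|W(\bar x-x)\|_\infty\le\sqrt2\cdot2^{-j-2}$. Let $\pi_jx$ be the point of $\cG_{r,q}$ closest to $\bar x$ in the seminorm $\|W\cdot\|_\infty$, with ties broken in a fixed order. As $x$ itself is a candidate,
\[
\|W(x-\pi_jx)\|_\infty\le2\|W(x-\bar x)\|_\infty\le2^{-j}/\sqrt2=2^{-j}\mu(W)\sqrt r.
\]
Finally, $\pi_jx$ is determined by $\bar x$, which has at most $(5N)^\ell$ possible values. This proves \eqref{eq:count}. \qed

\section{Proof of Lemma \ref{lem:descent}}\label{app:descent}
Keep the normalization, the sets $\cE$ and $\cF$, the distribution $p$ with mean $x$, and the cases $j=0$ and $j\ge J_r$ from Appendix \ref{app:maurey}. Starting from the uniform distribution $p_0$ on $\cE$, define distributions $p_i$ with means $x_i$ as follows. Let $\epsilon_i=\max_{f\in\cF}f(x-x_i)\in[0,2]$ be attained at $f_i$. Round $\epsilon_i$ down to a multiple $\eta_i$ of $1/N$, and let $p_{i+1}$ be proportional to $p_ie^{\eta_if_i}$.

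The relative entropies $\Phi_i=\sum_{a\in\cE}p(a)\log(p(a)/p_i(a))$ are nonnegative, and $\Phi_0\le\log(5N)$. By Hoeffding's lemma,
\[
\Phi_{i+1}-\Phi_i=\log\E_{p_i}e^{\eta_if_i}-\eta_if_i(x)\le\tfrac12\eta_i^2-\eta_i\epsilon_i\le\tfrac12\bigl(N^{-2}-\epsilon_i^2\bigr).
\]
With $b=\lceil\log N\rceil$, summing gives
\[
\sum_{i<Nb}\epsilon_i^2\le2\log(5N)+b/N\lesssim b.
\]
For $1\le j<J_r$, let $i(j)$ minimize $\epsilon_i$ over the block $4^{j-1}b\le i<4^jb$. These blocks are disjoint and have $3\cdot4^{j-1}b$ elements. They lie below $Nb$ because $4^j\le r\le N$. Therefore $\sum_{1\le j<J_r}4^j\epsilon_{i(j)}^2\lesssim1$.

Let $\pi_jx$ be the point of $\cG_{r,q}$ closest to $x_{i(j)}$, in the same sense as before. By \eqref{eq:tests}, $\|W(x-\pi_jx)\|_\infty\le2\sqrt2\,\epsilon_{i(j)}$. Since $r\mu^2(W)=1/2$, the required sum bound follows. The point $x_{i(j)}$ is determined by a list of fewer than $4^jb$ pairs $(f_i,\eta_i)$. Padding the list with steps $\eta=0$ shows that it has at most $(4N(2N+1))^{4^jb}$ possible values, which proves \eqref{eq:count}. \qed

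\begin{thebibliography}{99}

\bibitem{CT}
E.~Cand\`es and T.~Tao, ``Near-optimal signal recovery from random projections: Universal encoding strategies?'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~12, pp.~5406--5425, 2006.

\bibitem{Donoho}
D.~L. Donoho, ``Compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp.~1289--1306, 2006.

\bibitem{Li}
X.~Li, ``Compressed sensing and matrix completion with constant proportion of corruptions,'' \emph{Constr. Approx.}, vol.~37, no.~1, pp.~73--99, 2013.

\bibitem{NT}
N.~Nguyen and T.~Tran, ``Exact recoverability from dense corrupted observations via $\ell_1$-minimization,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~4, pp.~2017--2035, 2013.

\bibitem{ABJN}
B.~Adcock, A.~Bao, J.~D. Jakeman, and A.~Narayan, ``Compressed sensing with sparse corruptions: Fault-tolerant sparse collocation approximations,'' arXiv:1703.00135, 2017.

\bibitem{ZGLS}
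P.~Zhang, L.~Gan, C.~Ling, and S.~Sun, ``Uniform recovery bounds for structured random matrices in corrupted compressed sensing,'' arXiv:1706.09087, 2017.

\bibitem{KMR}
F.~Krahmer, S.~Mendelson, and H.~Rauhut, ``Suprema of chaos processes and the restricted isometry property,'' \emph{Comm. Pure Appl. Math.}, vol.~67, no.~11, pp.~1877--1904, 2014.

\bibitem{RRT}
H.~Rauhut, J.~Romberg, and J.~A. Tropp, ``Restricted isometries for partial random circulant matrices,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~32, no.~2, pp.~242--254, 2012.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{RV13}
M.~Rudelson and R.~Vershynin, ``Hanson--Wright inequality and sub-gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, 2013, arXiv:1306.2872.

\bibitem{ZGSL}
P.~Zhang, L.~Gan, S.~Sun, and C.~Ling, ``Modulated unit-norm tight frames for compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol.~63, no.~15, pp.~3974--3985, 2015.

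\bibitem{Dirksen}
S.~Dirksen, ``Tail bounds via generic chaining,'' \emph{Electron. J. Probab.}, vol.~20, 2015, arXiv:1309.3522.

\bibitem{Ziemann}
I.~Ziemann, ``An elementary proof of the Hanson--Wright inequality,'' arXiv:2509.00881, 2025.

\bibitem{RV08}
M.~Rudelson and R.~Vershynin, ``On sparse reconstruction from Fourier and Gaussian measurements,'' \emph{Comm. Pure Appl. Math.}, vol.~61, no.~8, pp.~1025--1045, 2008.

\bibitem{Bourgain}
J.~Bourgain, ``An improved estimate in the restricted isometry problem,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 2014, pp.~65--70.

\bibitem{HR}
I.~Haviv and O.~Regev, ``The restricted isometry property of subsampled Fourier matrices,'' in \emph{Geometric Aspects of Functional Analysis}. Springer, 2017, pp.~163--179.

\bibitem{CL}
J.~Chen and Y.~Liu, ``Stable recovery of structured signals from corrupted sub-Gaussian measurements,'' arXiv:1709.05827, 2017.

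\bibitem{MS}
S.~J. Montgomery-Smith, ``The distribution of Rademacher sums,'' \emph{Proc. Amer. Math. Soc.}, vol.~109, no.~2, pp.~517--522, 1990.

\bibitem{BMM}
W.~Bednorz, R.~Martynek, and R.~Meller, ``Operator-norm Sudakov minoration for Gaussian chaos of order two,'' arXiv:2609.23558, 2026.

\bibitem{KZ}
Y.~Klochkov and N.~Zhivotovskiy, ``Uniform Hanson--Wright type concentration inequalities for unbounded entries via the entropy method,'' arXiv:1812.03548, 2018.

\bibitem{BIK}
W.~Burstein, A.~Iosevich, and B.~Krause, ``Fourier ratio and restricted isometry via entropic descent,'' arXiv:2609.22568, 2026.

\end{thebibliography}
\end{document}
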